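# Distributed Communication with Reused and Unknown Interfering Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Luo's model of distributed communication, a receiver knows the codebooks of "regular users" but only the input distributions of "interfering users". This paper asks how many packets it takes before an interfering user who keeps its codebook stops acting as noise. Assume a discrete memoryless channel, a fixed number of users, and i.i.d. random codebooks. Regular users renew their codebooks in every slot. Each interfering user keeps one unknown codebook of a common, exponentially large size $L$, and the receiver jointly processes about $\lambda L$ slots. We express the conditional entropy of the received packets, to first order, through a maximum over parts of the hidden pattern of messages and repetitions. Difference quotients of this maximum bound the best fraction of decoded packets from both sides, and determine it whenever the maximum has a differentiable limit. We evaluate the fraction, outside a countable set of rates, in two cases with one regular user. With one interfering user, it is a Poisson probability for every channel. With two interfering users on the noiseless modulo-2 adder channel, uniform inputs and sum rate below one bit, it is given by the balanced loads of a sparse random graph, and it jumps from zero to a positive value at a densest-subgraph threshold.

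## I. Introduction

What a receiver can do about interference depends on what it knows about the interfering codebooks. The channel coding theory for distributed communication developed by Luo [1], following Luo and Ephremides [2], distinguishes two kinds of transmitters. The receiver holds the codebook of a *regular user* and may decode its message when that helps. For an *interfering user*, it holds only the input distribution, so the user becomes part of the channel. With these roles fixed, the best performance of i.i.d. random codes within one slot is understood [1][3]. Work on oblivious relays and receivers makes the same distinction [4][5].

Over many slots, the roles need not stay fixed. A transmitter that keeps its codebook eventually repeats its codewords, and a receiver that stores collided packets may exploit the repetitions. It is not told which packets share a codeword. Moreover, that codeword is mixed with the desired codeword, which is still undecoded, and with codewords from other unknown codebooks. We ask what fraction of its own packets the receiver can recover from a buffer of a given size.

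The closest earlier results concern a single unknown codebook observed without other users. Romanov, Bendory and Ordentlich [6] showed that accurately learning a spherical codebook in Gaussian noise takes a number of samples linear in its size below capacity, and superlinear above capacity. Poisson numbers of noisy copies arise in DNA storage [7], and the probability of clustering noisy copies incorrectly is bounded in [8]. With several unknown codebooks, the problem is no longer one of clustering. Each packet belongs to several overlapping clusters, and together they form a hidden random hypergraph.

This paper treats the regime in which the buffer size is proportional to the common size of the interfering codebooks. First, for every discrete memoryless channel and any fixed number of users, we obtain a variational formula for the conditional entropy of the buffer. Second, we show that the slope of this formula governs the fraction of decodable packets. The converse covers all receivers, and the achievability includes reliable collision reports. Third, we recover the region of [1] for small buffers, and the same region with all users made regular for large buffers. Finally, we evaluate the fraction for one regular user facing either one interferer on any channel, or two interferers on the modulo-2 adder channel. In the latter case, a discontinuous transition separates a useless buffer from a useful one. All results are averages over the random codebooks and concern the model of Section II.

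## II. Problem Formulation

Consider a discrete memoryless channel $P_{Y|X_1,\dots,X_{K+M}}$ with finite alphabets, used for $T$ slots of $N$ symbols each. Users $1,\dots,K$ are regular and the other $M$ users are interfering. The coding choices are fixed over the $T$ slots. User $k$ has input distribution $P_k$, rate $r_k>0$, and $L_k=\lfloor e^{Nr_k}\rfloor$ codewords with i.i.d. symbols. All codebooks are drawn independently, and the messages $w_{k,t}$ are independent and uniform. Single-letter quantities are computed under $\prod_kP_k$.

A regular user draws a new codebook in every slot, and the receiver knows it. This corresponds to the example in [1] in which the codebook index is generated from identity and time. An interfering user draws one codebook for all $T$ slots, and the receiver does not know it. Users whose unknown codebooks change in every slot can be absorbed into the channel.

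We assume that the interfering users have a common rate $r$, and that as $N\to\infty$,
$$T/L\to\lambda\in(0,\infty),\qquad L=\lfloor e^{Nr}\rfloor .$$
When $M=0$, the parameter $r$ only serves to fix $T$.

After the last slot, the receiver outputs for each $t$ either an estimate of $w_{1,t}$ or a collision report. Let $P_s$ and $P_u$ be the expected fractions of slots with a correct and an incorrect estimate, respectively. We say that the *throughput* is $\rho$ if every sequence of receivers has $\limsup P_s\le\rho$, and some sequence has $P_s\to\rho$ and $P_u\to0$.

We describe what the receiver might find out by a *pattern* $J$, which consists of the following.

- For each regular user $k$, a set of *listed* slots and a message for each of them. Let $n_k(J)$ be the number of listed slots.
- For each interfering user $k$, a partition of the slots into blocks. Let $n_k(J)$ be $T$ minus the number of blocks.

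The *true pattern* $\Omega$ lists all regular messages and, for each interfering user, groups the slots that carry equal messages. We write $J\preceq J'$ if $J'$ lists every message that $J$ lists and each partition of $J$ refines the corresponding partition of $J'$. Thus $J\preceq\Omega$ means that everything $J$ asserts is true. The *size* and the *cost* of a pattern are
$$n(J)=\sum_k n_k(J),\qquad c(J)=\sum_k r_kn_k(J).$$

Associate with $J$ an experiment that uses the channel once per slot. Draw an independent input symbol for each regular user in each slot, and one for each block of each interfering user. A block's symbol is used in all of its slots. Let $Y^T$ be the outputs and $X_J$ the regular symbols at the listed user-slot pairs. Define
$$\Delta(J)=TH(Y)-H(Y^T|X_J),\qquad \Phi(J)=\Delta(J)-c(J),$$
and
$$\kappa_N(r_1)=\frac1T\,E\Big[\max_{J\preceq\Omega}\Phi(J)\Big].\tag{1}$$

The value of $\Phi(J)$ does not depend on the values of the listed messages. Hence $\kappa_N$ depends on $N$ only through $T$ and $L$, and on $r_1$ only through the cost. It is defined for all real $r_1$, and is convex with slopes in $[-1,0]$.

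## III. Basic Channel Coding Theorems

The first theorem says that all the redundancy in the buffer is explained by a part of the true pattern.

**Theorem 1.** For the system of Section II, the conditional entropy of the $NT$ channel outputs given the regular codebooks equals
$$NT\,[H(Y)-\kappa_N(r_1)+o(1)].$$

The proof is given in Appendices A and B. The main difficulty is the lower bound. There are $e^{\Theta(NT)}$ false patterns, all fitted to the same outputs. False repetitions bring no independent randomness over which a packing argument could average. We instead reveal every part of $\Omega$ that is cheap to describe given the receiver's observation, and show that the remaining repetitions have a negligible effect on the entropy.

**Theorem 2.** Consider the system of Section II and fix $\delta>0$. Every sequence of receivers satisfies
$$P_s\le\frac{\kappa_N(r_1-\delta)-\kappa_N(r_1)}{\delta}+o(1).\tag{2}$$
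There are receivers with $P_u\to0$ and
$$P_s\ge\frac{\kappa_N(r_1+\delta)-\kappa_N(r_1+2\delta)}{\delta}-o(1).\tag{3}$$
In particular, if $\kappa_N$ converges near $r_1$ to a function $\kappa$ that is differentiable at $r_1$, the throughput is $-\kappa'(r_1)$.

The proof is given in Appendix C. The bounds are close for most rates even if no limit is assumed. The two quotients are shifts by $2\delta$ of one monotone function with values in $[0,1]$, so their difference integrates over $r_1$ to at most $2\delta$.

We next connect these results to the single-slot theory. For a set of users $\mathcal A\ni1$, let
$$f(\mathcal D)=I(X_{\mathcal D};Y)-\sum_{k\in\mathcal D}r_k,\qquad \theta(\mathcal A)=\max_{\mathcal D\subseteq\mathcal A,\,1\in\mathcal D}f(\mathcal D)-\max_{\mathcal D\subseteq\mathcal A,\,1\notin\mathcal D}f(\mathcal D).$$
The condition $\theta(\mathcal A)>0$ describes the region of [1, Theorem 1] when $\mathcal A$ is the set of regular users. This equivalence and the next theorem are proved in Appendix D.

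**Theorem 3.** For the system of Section II, let $(\mathcal A,\zeta)$ be either $(\{1,\dots,K\},\lambda)$ or $(\{1,\dots,K+M\},1/\lambda)$. If $\theta(\mathcal A)>0$, there are receivers with $P_u\to0$ and $\liminf P_s\ge1-C\zeta$. If $\theta(\mathcal A)<0$, all receivers have $\limsup P_s\le C\zeta$. The constant $C$ does not depend on $\lambda$.

Interfering users therefore turn into regular users as $\lambda$ goes from $0$ to $\infty$. The next two sections describe how this happens.

## IV. One Interfering User

Let $K=M=1$. Consider $d$ channel uses in which user 1 sends independent symbols $X_1^d$, while user 2 repeats one random symbol. Let $Y^d$ be the outputs, and define
$$\beta_d=\frac{I(X_1^d;Y^d)}d,\qquad \gamma_d=H(Y)-\frac{H(Y^d|X_1^d)}d-\frac{d-1}d\,r,$$
$$R_d=\max\{I(X_1;Y),\ \min\{\beta_d,\gamma_d\}\}.$$

**Theorem 4.** Consider the system of Section II with $K=M=1$ and $r_1\notin\{R_1,R_2,\dots\}$. The throughput is
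$$\rho=\sum_{d:\,R_d>r_1}e^{-\lambda}\frac{\lambda^{d-1}}{(d-1)!}.$$

The proof is given in Appendix E. Here $d$ is the number of slots that share the interfering codeword of a given slot, including that slot. The rate $\beta_d$ would be available if these slots were identified. The term $(d-1)r/d$ in $\gamma_d$ pays for finding them.

For example, take $Y=X_1\oplus X_2$ with uniform binary inputs, and rates in bits with $r_1+r<1$. Then $R_d=(1-1/d)(1-r)$, and
$$\rho=\Pr\Big\{\mathrm{Poisson}(\lambda)>\frac{r_1}{1-r_1-r}\Big\}$$
whenever the ratio is not an integer. The throughput is positive for every $\lambda>0$, although $I(X_1;Y)=I(X_2;Y)=0$.

## V. Two Interfering Users

Now let $K=1$, $M=2$ and $Y=X_1\oplus X_2\oplus X_3$, with uniform binary inputs and rates in bits. If all codebooks were known, the region of [1] would be $r_1+2r<1$.

Regard the $2L$ interfering messages as vertices, and each slot as an edge between the two messages it carries. This gives a hidden bipartite multigraph $G$ whose mean degree tends to $\lambda$. Given user 1's symbols, the outputs on a forest of $G$ are independent and uniform. Useful information must therefore come from cycles, and $G$ has few short cycles.

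The answer involves Hajek's balanced loads [9]. Let each edge of a graph divide one unit of load between its endpoints, giving nothing to an endpoint whose total load is strictly larger than that of the other. Such an allocation exists, and the vertex loads are unique. We use two published results.

- If finite graphs converge locally to the Poisson($\lambda$) Galton-Watson tree, their empirical load distributions converge weakly to the law of a random variable $\Lambda$, which depends only on $\lambda$ and has mean $\lambda/2$ [10, Theorem 1]. A distributional fixed-point formula for this law is given in [10, Theorem 2].
- The essential supremum $\bar\Lambda(\lambda)$ of $\Lambda$ is the limit of the largest edge-to-vertex ratio among subgraphs of an Erdős–Rényi graph of mean degree $\lambda$ [10, Theorem 3]. It equals 1 for $\lambda\le1$, and is continuous, strictly increasing and unbounded on $[1,\infty)$ [11, Section 2.1].

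**Theorem 5.** Consider the system of Section II with the above channel and inputs. Assume $r_1+2r<1$, and define $\tau>1$ and $\lambda^*$ by
$$\tau=\frac{1-r}{1-r_1-2r},\qquad \bar\Lambda(\lambda^*)=\tau.$$
If $\Pr\{\Lambda=\tau\}=0$, the throughput is
$$\rho=\frac2\lambda\,E\big[\Lambda\,\mathbf 1\{\Lambda>\tau\}\big].$$
In particular, the throughput is zero for $\lambda<\lambda^*$. Furthermore, there is a constant $\rho_0>0$, depending only on $\tau$, such that for every $\lambda>\lambda^*$ some receivers have $P_u\to0$ and $\liminf P_s\ge\rho_0$.

The proof is given in Appendix F. If all three users transmit at $1/5$ bit per symbol, then $\tau=2$ and $\lambda^*$ is the 2-orientability threshold of a random graph, approximately $3.588$ [12][13]. A buffer of $3.5L$ packets yields a vanishing fraction of the messages under any receiver. A buffer of $3.7L$ packets yields a positive fraction.

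## VI. Further Discussions

As in [1], the receiver need not know the code index vector, provided that it stays fixed over the buffer and belongs to a known finite set. The bound on $P_u$ in Appendix C uses only the size of a list and the receiver's own randomization, so it remains valid under a wrong hypothesis. The receiver can run one decoder per candidate vector and report a collision wherever their estimates conflict or none gives an estimate.

Densest subgraphs and balanced loads are known to govern inference on correlated random graphs [11][14]. Variational formulas over subgraphs are known for subgraphs planted among independent noise edges [15]. In the present problem no graph is observed, and the argument is different. Our choice of the pattern to reveal is modeled on the extraction of a spread family in the sunflower lemma [16], particularly its entropy form [17]. Revealing a random subset of symbols to control correlations comes from [18][19]. Pruning a list by private randomness is a familiar device; see [20].

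Several questions remain open. We have not proved that $\kappa_N$ converges for a general channel with $M\ge2$. We have not treated unequal interfering rates, regular users who reuse codebooks, or coding choices that change within the buffer. The converse concerns i.i.d. codebooks, and our receivers are not computationally efficient.

## VII. Conclusion

For the model considered here, an interfering user becomes a regular user over a number of slots proportional to its codebook size. The transition is governed by the part of the hidden pattern whose information most exceeds its description cost. With one regular user and one interferer, the throughput grows continuously along a Poisson curve. With two interferers, it can remain zero until the graph of repetitions contains a sufficiently dense subgraph, and then jump.

## Appendix

### A. Two Lemmas

In Appendices A–C, constants may depend on the system and on $\lambda$, but not on $N$. Let $p$ be the smallest positive input probability, and let $\|\cdot\|$ denote total variation distance.

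For a symbol position $i\le N$, let $\mathbf X_i$ and $\mathbf Y_i$ collect the $i$th inputs and outputs of all slots. Let $\mathbf B_i$ collect the $i$th symbols of all regular codewords of all slots. The receiver observes $Z=(Z_1,\dots,Z_N)$, where $Z_i=(\mathbf Y_i,\mathbf B_i)$.

Write each channel output as a function of the inputs and an independent finite-valued noise variable. Let $\nu_i$ collect the noise variables of position $i$. Generate the interfering inputs from an array $\sigma_i$ of independent symbols, one per interfering user and slot, by letting each block of $\Omega$ use the symbol of its first slot. The *seeds* $S_i=(\sigma_i,\mathbf B_i,\nu_i)$ are i.i.d. and independent of $\Omega$, and $(\mathbf X_i,Z_i)$ is a function of $(\Omega,S_i)$.

A *random pattern* is any pattern $J$, jointly distributed with these variables, such that $J\preceq\Omega$ almost surely.

**Lemma 1.** There is a constant $C_0$ such that every random pattern satisfies
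$$H(J|\Omega)\le C_0T,\qquad |H(J)-N\,Ec(J)|\le C_0T.$$

*Proof.* A block of size $d$ has at most $d^d\le e^{d(d-1)}$ partitions. For each interfering user, the sum of $d(d-1)$ over the blocks has mean $T(T-1)/L$. There are at most $2^{KT}$ choices of listed slots. This proves the first bound.

A fixed pattern $j$ satisfies
$$\Pr\{J=j\}\le\Pr\{j\preceq\Omega\}=\prod_kL_k^{-n_k(j)}\le e^{-Nc(j)+CT},$$
which bounds $H(J)$ from below. A partition with $T-n$ blocks is specified by the $n$ slots that are not first in their blocks, together with a pointer from each to its first slot. Since $\log T\le Nr+C$, at most $e^{Nc(j)+CT}$ patterns have the same numbers $n_k$ as $j$. These numbers have total entropy at most $CT$, which gives the upper bound. ∎

Let $J$ be a random pattern that is a function of a finite-valued variable $F$. Call $(J,F)$ *closed* if every random pattern $J'\succeq J$ satisfies
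$$\sqrt N\,E[n(J')-n(J)]\le H(J'|F)+2C_0T.\tag{4}$$
In other words, substantial additions to $J$ are expensive to describe given $F$.

**Lemma 2.** Fix a position and omit its index. If $(J,F)$ is closed and $I(S;F|\Omega)\le T/\sqrt N$, then
$$H(\mathbf Y|\mathbf B,F)=TH(Y)-E\Delta(J)+o(T),$$
uniformly over such $(J,F)$.

*Proof.* Put $\varepsilon=N^{-1/2}$, so that $I(S;F,\Omega)\le\varepsilon T$.

**Step I: Two posterior samples share little beyond $J$.**

Let $V=(F,\mathbf X,\mathbf B)$, and let $\Omega'$ be a conditionally independent copy of $\Omega$ given $V$. Let $J'$ list the messages on which $\Omega$ and $\Omega'$ agree, and let its partitions be the coarsest common refinements of theirs. Then $J\preceq J'\preceq\Omega$ and $J'\preceq\Omega'$. By Lemma 1,
$$H(J'|V)\le H(J'|\Omega)+H(J'|\Omega')+I(\Omega;\Omega'|V)\le2C_0T,$$
$$I(J';\mathbf B|F)\le I(\Omega;\mathbf B|F)+H(J'|\Omega)\le(\varepsilon+C_0)T.$$
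Hence $H(J'|F)\le I(J';\mathbf B|F)+H(\mathbf X)+H(J'|V)\le CT$. Now (4) gives
$$E[n(J')-n(J)]\le C\varepsilon T.\tag{5}$$

**Step II: The symbols of the blocks of $J$ are nearly independent.**

Call the blocks of $J$, over all interfering users, *items*. There are at most $MT$ items, and $F$ determines them. Item $j$ carries a symbol $\xi_j$, and we write $P_j$ for the input distribution of its user. The items within one block of $\Omega$ form a *group*. Let $\Gamma_j$ be the group of $j$.

Fix an integer $m\ge2$, and call a group *small* if it has at most $m$ items. The number of other slots in a given slot's block of $\Omega$ has mean less than $T/L$. By Markov's inequality,
$$E[\text{total size of the blocks of }\Omega\text{ with more than }m\text{ slots}]\le CT/m.\tag{6}$$

For $l\ne j$, let $p_{jl}=\Pr\{l\in\Gamma_j,\ \Gamma_j\text{ small}\mid V\}$. Then $\sum_lp_{jl}^2$ is the conditional mean number of items that share a small group with $j$ under both $\Omega$ and $\Omega'$. That number is at most $m$, and it is zero unless $J'$ merges $j$ with another item. At most $2[n(J')-n(J)]$ items are merged, so (5) gives
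$$E\sum_{j\ne l}p_{jl}^2\le Cm\varepsilon T.\tag{7}$$

For a fixed set of items $A$, let $q_j^A$ be the conditional distribution of $\xi_j$ given $F$ and $\xi_{A\setminus\{j\}}$. When the set is random, we substitute its value into this definition.

Give the items independent uniform times in $[0,1]$. From now on, $A$ is the set of items with time at most $s$. Define
$$d(s)=E\sum_jD(q_j^A\|P_j),\qquad \iota_{jl}(A)=\big|q_j^{A\cup\{l\}}(\xi_j)-q_j^{A\setminus\{l\}}(\xi_j)\big|.$$
We have $0\le d(s)\le CT$. The chain rule in order of increasing time gives
$$D_1:=E\,D\Big(P_{\xi|F}\,\Big\|\,\prod_jP_j\Big)=\int_0^1d(s)\,ds.$$
Differentiating the inclusion probabilities and applying Pinsker's inequality gives
$$d'(s)=E\sum_{j\ne l}D\big(q_j^{A\cup\{l\}}\big\|q_j^{A\setminus\{l\}}\big)\ge2E\sum_{j\ne l}\iota_{jl}(A)^2.\tag{8}$$

Now let $s\le1-1/m$, so that $A$ avoids any given set of at most $m$ items with probability at least $m^{-m}$. Using $D(q\|P)\le\sum_xq(x)^2/P(x)-1$ and (6), we obtain
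$$d(s)\le E\sum_j\Big[\frac{q_j^A(\xi_j)}{P_j(\xi_j)}-1\Big]\le\frac{CT}m+\Sigma_1+\frac{\Sigma_2}p,$$
where
$$\Sigma_1=E\sum_{j:\,\Gamma_j\text{ small}}\Big[\frac{q_j^{A\setminus\Gamma_j}(\xi_j)}{P_j(\xi_j)}-1\Big],\qquad
\Sigma_2=E\sum_{j:\,\Gamma_j\text{ small}}\big|q_j^A(\xi_j)-q_j^{A\setminus\Gamma_j}(\xi_j)\big|.$$

*Bounding $\Sigma_1$.* Let $P_\Gamma$ be the input distribution of group $\Gamma$. Let $\mu_\Gamma$ be the conditional law of its symbol given $F$, $\Omega$, $A\setminus\Gamma$ and $\xi_{A\setminus\Gamma}$. For $j\in\Gamma$, these variables determine the distribution $q_j^{A\setminus\Gamma}$. The conditional mean of the $j$th summand is therefore at most $\|\mu_\Gamma-P_\Gamma\|/p$.

The group symbols are distinct entries of $\sigma$. Their law given $(F,\Omega)$ thus has mean divergence at most $\varepsilon T$ from $\prod_\Gamma P_\Gamma$. Expand this divergence by the chain rule, ordering the groups by their earliest times. On the event $A\cap\Gamma=\emptyset$, every group that meets $A$ precedes $\Gamma$. Given $(F,\Omega)$, this event is independent of $A\setminus\Gamma$. Further conditioning increases mean divergence from a fixed law, so
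$$m^{-m}\,E\sum_{\Gamma\text{ small}}D(\mu_\Gamma\|P_\Gamma)\le\varepsilon T.$$
The Pinsker and Cauchy–Schwarz inequalities give $\Sigma_1\le Cm^{m+1}\sqrt\varepsilon\,T$.

*Bounding $\Sigma_2$.* Remove the items $l\in\Gamma_j\setminus\{j\}$ from $A$ in a fixed order. Removing $l$ changes the value by at most $\iota_{jl}(A\setminus U)$, where $U$ is the set of items that precede $l$ in this order. Given $(V,\Omega)$, the set $A\setminus U$ has the law of $A$ conditioned to avoid $U$. This law is at most $m^m$ times the law of $A$. Since $\iota_{jl}(A)$ is a function of $(V,A)$, (7) and (8) give
$$\Sigma_2\le m^m\,E\sum_{j\ne l}p_{jl}\,\iota_{jl}(A)\le m^m\sqrt{Cm\varepsilon T\,d'(s)}.$$

Finally, $\int_0^1\sqrt{d'(s)}\,ds\le\sqrt{CT}$, and the interval $s>1-1/m$ contributes at most $CT/m$ to $D_1$. Thus
$$D_1\le CT\big(1/m+m^{m+1}\sqrt\varepsilon\big).$$
Since $m$ is arbitrary, $D_1=o(T)$.

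**Step III: Including the regular users and the noise.**

Order the regular user-slot pairs $a=(k,t)$. Let $B_a(w)$ be the current symbol of codeword $w$ in the codebook of $a$, so that $X_a=B_a(w_a)$.

Define a reference law $Q_J$ for $(\mathbf X,\mathbf B,\nu)$ as follows. The item symbols, $\mathbf B$, $\nu$ and the unlisted regular symbols are independent with their nominal distributions. For listed pairs, $X_a=B_a(w_a)$. With $F_a=(F,\xi,(X_b,B_b)_{b<a})$, the chain rule gives
$$\begin{aligned}E\,D(P_{\mathbf X,\mathbf B,\nu|F}\|Q_J)={}&D_1+\sum_aI(B_a;F_a)+I(\nu;V)\\&+\sum_aE\big[\mathbf 1\{a\text{ unlisted}\}\,D(P_{X_a|B_a,F_a}\|P_k)\big].\end{aligned}\tag{9}$$

Put $\varepsilon_a=I(B_a;F,\Omega,\sigma,(B_b)_{b<a})$. The components of $S$ are independent, so $\sum_a\varepsilon_a\le\varepsilon T$ and $I(\nu;V)\le\varepsilon T$. Also $I(B_a;F_a,w_a)\le\varepsilon_a$. Only the last sum in (9) remains to be bounded.

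Since $D(q\|P_k)\le(2/p)\|q-P_k\|$, its $a$th term is at most
$$\frac2p\,E\big[\mathbf 1\{a\text{ unlisted}\}\,\|P_{X_a,B_a|F_a}-P_k\times P_{B_a|F_a}\|\big].$$
By Pinsker's inequality, making $B_a$ independent of $(F_a,w_a)$ changes this expectation by at most $\sqrt{2\varepsilon_a}$. Let $\pi_a$ be the law of $w_a$ given $F_a$. After the change,
$$\Pr\{X_a=x\mid B_a,F_a\}=\sum_w\pi_a(w)\mathbf 1\{B_a(w)=x\}.$$
Given $F_a$, this quantity has mean $P_k(x)$ and variance at most $\sum_w\pi_a(w)^2$. The variable $F_a$ is a function of $V$, so Jensen's inequality and (5) give
$$\sum_aE\Big[\mathbf 1\{a\text{ unlisted}\}\sum_w\pi_a(w)^2\Big]\le\sum_a\Pr\{a\text{ is listed in }J'\text{ but not in }J\}\le C\varepsilon T.$$
By Cauchy–Schwarz, the last sum in (9) is at most $C\sqrt\varepsilon\,T$. Therefore (9) equals $\eta T$ with $\eta=o(1)$.

**Step IV: Passing to the outputs.**

Under $Q_J$, the law of $\mathbf Y$ given $\mathbf B$ depends only on the listed symbols $X_J$. Thus (9) and data processing imply
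$$0\le H(\mathbf Y|X_J,F)-H(\mathbf Y|\mathbf B,F)=I(\mathbf Y;\mathbf B|X_J,F)\le\eta T.$$

Marton's inequality [21] states that any law $P$ can be coupled with a product law $Q$ on $\ell$ coordinates so that the mean number of differing coordinates is at most $\sqrt{\ell D(P\|Q)/2}$. Apply it, given $F$, to the item symbols, the regular input symbols and the noise variables. Under $Q_J$, these are at most $(K+M+1)T$ independent coordinates, and they generate the experiment that defines $\Delta(J)$.

A differing coordinate affects at most $m$ slots, apart from the blocks counted in (6). The mean fraction of slots in which an output or a listed symbol differs is therefore at most $C(m\sqrt\eta+1/m)$. This holds for every $m$, so the fraction is $o(1)$. By Fano's inequality applied slot by slot, $H(\mathbf Y,X_J|F)$ and $H(X_J|F)$ are within $o(T)$ of their mean values under $Q_J$. Subtracting proves the lemma. ∎

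### B. Proof of Theorem 1

**Step I: Upper-bounding the entropy.**

Let $J^*$ be a maximizer in (1), chosen as a function of $\Omega$. For a random pattern $J'\succeq J^*$, Lemma 1 gives
$$N\min_kr_k\cdot E[n(J')-n(J^*)]\le H(J')-H(J^*)+2C_0T\le H(J'|J^*)+2C_0T.$$
Hence $(J^*,J^*)$ is closed for large $N$. Also $I(S_i;J^*|\Omega)=0$. Lemmas 1 and 2 yield
$$H(\mathbf Y^N|\mathbf B^N)\le H(J^*)+\sum_iH(\mathbf Y_i|\mathbf B_i,J^*)=NT[H(Y)-\kappa_N(r_1)+o(1)].\tag{10}$$

**Step II: Choosing the pattern to reveal.**

Let $\hat J$ minimize
$$H(J|Z)-\sqrt N\,En(J)$$
over all conditional laws of a random pattern given $(\Omega,Z)$. A minimizer exists by compactness. Comparison with the pattern of size zero gives
$$H(\hat J|Z)\le(K+M)T\sqrt N.\tag{11}$$
Comparison with any random pattern $J'$ gives
$$\sqrt N\,E[n(J')-n(\hat J)]\le H(J'|Z)-H(\hat J|Z)\le H(J'|\hat J,Z).\tag{12}$$
Consequently, with $F_i=(\hat J,Z_1,\dots,Z_{i-1})$, the pair $(\hat J,F_i)$ is closed for every $i$.

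**Step III: Lower-bounding the entropy.**

Independence of the seeds gives
$$\sum_iI(S_i;F_i|\Omega)\le\sum_iI(S_i;\hat J|\Omega,S_1,\dots,S_{i-1})\le H(\hat J|\Omega)\le C_0T.$$
Lemma 2 therefore applies at all but $C_0\sqrt N$ positions. The exceptional positions contribute $O(T\sqrt N)$ to the error below. We have
$$H(Z)=H(\hat J)-H(\hat J|Z)+\sum_i\big[H(\mathbf B_i|F_i)+H(\mathbf Y_i|\mathbf B_i,F_i)\big],$$
and $H(\mathbf B_i|F_i)\ge H(\mathbf B_i)-I(S_i;F_i|\Omega)$. Subtract $H(\mathbf B^N)$ and use (11) and both lemmas to obtain
$$H(\mathbf Y^N|\mathbf B^N)\ge N[TH(Y)-E\Phi(\hat J)]-o(NT).$$
Since $E\Phi(\hat J)\le T\kappa_N(r_1)$, this matches (10) and proves the theorem. It also shows that
$$E\Phi(\hat J)=T[\kappa_N(r_1)-o(1)].\tag{13}$$
∎

### C. Proof of Theorem 2

Changing $r_1$ to $r_1\pm\delta$ changes $\Phi(J)$ by $\mp\delta n_1(J)$. Using $\hat J$ as a candidate in (1) at these two rates, (13) gives
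$$\frac{\kappa_N(r_1)-\kappa_N(r_1+\delta)}\delta-o(1)\le\frac{En_1(\hat J)}T\le\frac{\kappa_N(r_1-\delta)-\kappa_N(r_1)}\delta+o(1).\tag{14}$$

**Step I: Converse.**

It suffices to consider deterministic receivers. Form $J'$ by adding to $\hat J$ all messages that the receiver estimates correctly. Given $(\hat J,Z)$, this pattern is specified by a subset of the slots. By (12),
$$TP_s\le En_1(J')\le En_1(\hat J)+T\log2/\sqrt N.$$
Now (14) gives (2).

**Step II: Achievability.**

Independently for each slot, the receiver places the codewords of user 1 at uniformly random distinct indices in a table of size $\lfloor e^{N(r_1+\delta)}\rfloor$. Call these indices *genuine*. It fills the rest of the table with independent random codewords.

The resulting true pattern and observation $(\Omega^+,Z^+)$ have the distribution of the system with rate $r_1+\delta$. Given $(\Omega^+,Z^+)$, the genuine sets are independent, and each is uniform among the $L_1$-subsets containing the transmitted index. Any given wrong index is therefore genuine with probability at most $2e^{-N\delta}$.

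Let $u$ be the part of $\hat J$, for the enlarged system, that lists messages of user 1. The receiver computes
$$\mathcal L=\{u':\Pr\{u=u'|Z^+\}\ge\exp(-N^{3/4}T)\}.$$
This list has at most $\exp(N^{3/4}T)$ members. By (11) and Markov's inequality, it contains $u$ with probability at least $1-(K+M)N^{-1/4}$.

Call a member of $\mathcal L$ *admissible* if all its indices are genuine. The receiver selects an admissible member that lists the most slots and outputs the corresponding messages. It reports a collision in the other slots, or in all slots if no member is admissible.

The probability that some admissible member has at least $N^{-1/8}T$ wrong indices is at most
$$\exp(N^{3/4}T)\,(2e^{-N\delta})^{N^{-1/8}T}\to0.$$
Hence $P_u\to0$. The indices of $u$ are always genuine, so $P_s\ge En_1(\hat J)/T-o(1)$. The left inequality of (14), at rate $r_1+\delta$, gives (3). The last claim of the theorem follows by letting $\delta\to0$ sufficiently slowly. ∎

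### D. Proof of Theorem 3

We first verify the description of the region of [1]. Its condition says that every $\mathcal E\subseteq\mathcal A\setminus\{1\}$ has a superset $\mathcal D\subseteq\mathcal A$ with $1\in\mathcal D$ and $f(\mathcal D)>f(\mathcal E)$. This implies $\theta(\mathcal A)>0$. Conversely, suppose $\theta(\mathcal A)>0$ and let $\mathcal D^*$ maximize $f$ over subsets of $\mathcal A$. The function $f$ is supermodular because the inputs are independent. Thus
$$f(\mathcal E\cup\mathcal D^*)-f(\mathcal E)\ge f(\mathcal D^*)-f(\mathcal E\cap\mathcal D^*)>0.$$

Now let $\kappa^{\mathcal A}=\max_{\mathcal D\subseteq\mathcal A}f(\mathcal D)$, and fix $0<\delta<\min\{r_1,|\theta(\mathcal A)|/2\}$. On $[r_1-\delta,r_1+2\delta]$, this function has slope $-1$ if $\theta(\mathcal A)>0$ and slope $0$ if $\theta(\mathcal A)<0$. By Theorem 2, it suffices to show that $\limsup|\kappa_N-\kappa^{\mathcal A}|\le C\zeta$ at each point of this interval.

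Suppose $\mathcal A$ is the set of regular users. Among patterns whose blocks are singletons, the maximum of $\Phi$ is $T\kappa^{\mathcal A}$. Splitting all blocks of a pattern into singletons does not increase its cost. It changes $\Delta$ by at most $\log|\mathcal Y|$ per slot that shares an interfering message with another slot. The mean fraction of such slots is at most $MT/L$, which proves the claim.

Suppose $\mathcal A$ contains all users. For $\mathcal D\subseteq\mathcal A$, let $J$ agree with $\Omega$ on the users in $\mathcal D$ and assert nothing about the others. The interfering users in $\mathcal D$ have at most $ML$ blocks, so
$$H(Y^T|X_J)\le ML\log|\mathcal X|+TH(Y|X_{\mathcal D}).$$
This gives $\kappa_N\ge\kappa^{\mathcal A}-(ML/T)\log|\mathcal X|$.

For the reverse bound, condition the outputs on all codebooks. This cannot increase their entropy, and it makes the slots independent. The resulting entropy equals that of the system in which all users are regular. Theorem 1, applied to both systems, gives $\kappa_N\le\kappa^{\mathcal A}+o(1)$. ∎

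### E. Proof of Theorem 4

The function $\Phi(J)$ is a sum over the blocks of $J$. A block with $b$ slots, of which $j$ are listed, contributes
$$\phi(b,j)=bH(Y)-H(Y^b|X_1^j)-jr_1-(b-1)r.$$
Its increment in $j$ is $I(X_{1,j+1};Y^b,X_1^j)-r_1$, which is nondecreasing by symmetry. The maximum over $j$ is therefore $\psi(b)=\max\{\phi(b,0),\phi(b,b)\}$.

By exchangeability, $H(Y^b)$ and $H(Y^b|X_1^b)$ are concave in $b$. Hence $\psi$ is convex on the positive integers. For $v_d=\max\{\psi(1),\psi(d)/d\}$, the convex function $\psi(b)-bv_d$ is nonpositive at $b=1$ and $b=d$, and hence between them. The best refinement of a true block of size $d$ therefore has value $dv_d$.

Explicitly, using $\beta_d\ge I(X_1;Y)$,
$$v_d=\max\{0,\ I(X_1;Y)-r_1,\ \gamma_d-\beta_d,\ \gamma_d-r_1\}=(\gamma_d-\beta_d)^++(R_d-r_1)^+.$$
These values are bounded in $d$. The block containing a given slot has size $1+\mathrm{Binomial}(T-1,1/L)$. Thus $\kappa_N\to Ev_D$, where $D=1+\mathrm{Poisson}(\lambda)$. At the stated rates, the derivative of this limit is $-\Pr\{R_D>r_1\}$. Theorem 2 completes the proof. ∎

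### F. Proof of Theorem 5

Information is measured in bits. Put $a=1-r_1-2r$.

**Step I: Reducing to a subgraph problem.**

For $J\preceq\Omega$, form a graph whose edges are the listed slots and whose vertices are the blocks of $J$ that contain a listed slot. Let it have $e$ edges, $v$ vertices and $z$ components.

Given $X_J$, the unlisted outputs are independent uniform bits, independent of the listed outputs. The listed outputs have conditional entropy $v-z$, the binary rank of the incidence matrix. Thus $\Delta(J)=e-v+z$. The cost is at least $r_1e+r(2e-v)$, with equality if all unlisted slots are singletons in both partitions. Hence
$$\Phi(J)\le a(e-\tau v)+z,\tag{15}$$
with equality in that case.

A tree component with $e'\ge1$ edges contributes $r-(r_1+r)e'<0$ to (15), so it can be discarded. The number of remaining components is at most the largest number of edge-disjoint cycles in $G$. That number has mean $o(T)$. Indeed, for each fixed $\ell$, the mean number of cycles of length at most $\ell$ is bounded, and at most $T/\ell$ edge-disjoint cycles are longer.

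Splitting vertices of $G$ only increases $v$, and every induced subgraph of $G$, without its isolated vertices, arises from a pattern attaining equality in (15). Writing $e(U)$ for the number of edges of $G$ inside a vertex set $U$, we obtain
$$\kappa_N(r_1)=\frac aT\,E\max_U\,[e(U)-\tau|U|]+o(1).\tag{16}$$

**Step II: Taking the limit.**

The number $e(U)$ is at most the total balanced load in $U$. Equality holds for the set of vertices with load above $\tau$, because edges leaving that set give it no load. Therefore
$$\max_U\,[e(U)-\tau|U|]=\sum_o(\mathrm{load}(o)-\tau)^+.$$

The graph $G$ has a bounded mean number of parallel edges, whose deletion is negligible in (16). It converges locally in probability to the Poisson($\lambda$) Galton-Watson tree, and its mean load tends to $\lambda/2$. Apply [10, Theorem 1] with $(x-\tau)^+=x-\min\{x,\tau\}$. The above maximum, divided by $2L$, converges to $E(\Lambda-\tau)^+$ in probability. Since it is bounded, it also converges in mean. Thus
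$$\kappa(r_1)=\frac2\lambda\,E\big[\big((1-r_1-2r)\Lambda-(1-r)\big)^+\big].$$
If $\Lambda$ has no atom at $\tau$, differentiation and Theorem 2 give the stated throughput. For $\lambda<\lambda^*$ we have $\Lambda<\tau$ almost surely, so the throughput is zero.

**Step III: Proving the jump.**

First let $\lambda^*<\lambda\le2\lambda^*$. For $v/L$ sufficiently small, the mean number of $v$-vertex sets that span at least $\tau v$ edges is at most
$$\binom{2L}v\binom T{\lceil\tau v\rceil}(v/L)^{2\lceil\tau v\rceil}\le\big[C(v/L)^{\tau-1}\big]^v,$$
where $C$ depends only on $\tau$. For some $c_0=c_0(\tau)>0$, the sum over $1\le v\le c_0L$ tends to zero.

Choose $\delta>0$ so small that $a>2\delta$ and $\tau'=(1-r)/(a-2\delta)<\bar\Lambda(\lambda)$. Let $U'$ maximize $e(U)-\tau'|U|$. By Step II, this maximum is positive with probability tending to one. The preceding count then gives $e(U')>\tau|U'|>c_0L$ with probability tending to one.

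Using $U'$ as a candidate in (16) at rate $r_1+\delta$, the quotient in (3) is at least
$$Ee(U')/T-o(1)\ge c_0/(2\lambda^*)-o(1).$$
We may therefore take $\rho_0=c_0/(2\lambda^*)$. For $\lambda>2\lambda^*$, split the buffer into $\lceil\lambda/(2\lambda^*)\rceil$ nearly equal parts. Each has parameter in $(\lambda^*,2\lambda^*]$ and can be decoded separately. ∎
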